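\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\OO{\mathcal{O}}
\def\eps{\varepsilon}
\def\PSPACE{\mathrm{PSPACE}}
\def\Ppoly{\mathrm{P/poly}}
\def\qed{\hfill$\square$\medskip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Beyond the small-gain condition, deep neural networks overcome the curse of dimensionality for Lyapunov functions\\ if and only if $\PSPACE\subseteq\Ppoly$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a small-gain condition, Lyapunov functions can be stored in neural networks of polynomial size. We determine what happens without this condition. Consider uniformly exponentially stable differential equations given by ReLU networks of polynomial size and polynomial Lipschitz constant $L$. We prove that all of them have neural Lyapunov functions of polynomial size if and only if $\PSPACE\subseteq\Ppoly$. The hard systems consist of scalar subsystems whose gain matrix has spectral radius exactly one. Polynomial size times $e^{\OO(L)}$ always suffices, and this factor is optimal under the nonuniform exponential time hypothesis. The curse of dimensionality persists for systems with a dimension independent robustness margin, unless small circuits can factor integers. Without any complexity assumption, we show that shallow Lyapunov networks can be exponentially larger than deep ones.
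\end{abstract}

\section{Introduction}

Lyapunov functions are the standard certificates of asymptotic stability, and in most cases they have to be found numerically. The classical methods, surveyed by Giesl and Hafstein (2015), use grids or bases whose size explodes with the state dimension. Gr\"une (2020) observed that neural networks can do better. A small-gain condition yields a Lyapunov function that is a sum of low dimensional terms, and polynomially many neurons approximate such a sum. Later work exploits other kinds of structure, such as compositional or separable (control) Lyapunov functions (Gr\"une, 2021; Sperl et al., 2025a), decaying sensitivity of value functions (Sperl et al., 2025b) and compositional vector fields (Kang and Gong, 2020). Without structure there are universal approximation theorems, see Liu (2026), but these give no polynomial bounds.

This leaves open whether structure is needed at all. If a stable vector field is itself a small network, does it have a Lyapunov function that is a small network? The lower bounds of approximation theory do not decide this. They concern a prescribed function from a huge class, while here the system has a short description and any of its Lyapunov functions will do. Lower bounds that cover all Lyapunov functions of a system are known for specific templates. Ahmadi and Jungers (2016) treat switched linear systems. Zhao et al. (2026) prove that in fixed dimension the degree of polynomial Lyapunov functions can be exponential in the ratio of Lipschitz constant and decay rate. Their argument counts oscillations. It gives no superpolynomial bound for deep networks, which can oscillate exponentially often (Telgarsky, 2016).

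In this paper we answer the question. We fix the constants of exponential stability and allow the size of the vector field and its Lipschitz constant $L$ to grow polynomially. Our main result, Theorem \ref{thm:main}, states that Lyapunov networks of polynomial size always exist if and only if every problem solvable in polynomial space has Boolean circuits of polynomial size. This inclusion is generally believed to be false. The obstruction appears as soon as the strict inequality in the small-gain condition becomes an equality. On the positive side, polynomial size is achieved without any subsystem structure whenever the flow has polynomial sensitivity to initial values. This covers $L=\OO(\log n)$ in dimension $n$, and under the nonuniform exponential time hypothesis no faster growth of $L$ is admissible. We also treat robustly stable systems and prove an unconditional exponential gap between shallow and deep networks. Finally, we show that finding a Lyapunov network is NP-hard even under a small-gain condition.

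Several ingredients have predecessors. Zhao et al. (2026) compare two points joined by a trajectory in either direction, and they reverse an internal flow exactly. Erasing a computation by reversing it goes back to Bennett (1973). Lemma \ref{lem:eval} is a ReLU version of the layered integration with which Kawamura (2010) proved PSPACE-hardness of Lipschitz initial value problems. The shifted grids in Lemma \ref{lem:compile} adapt a device of Chen et al. (2009) and Fearnley et al. (2023). The main new step is Proposition \ref{prop:system}. It places an arbitrary polynomial space computation inside a single autonomous system, which is globally exponentially stable with absolute constants, such that every Lyapunov function reveals the result.

\section{Problem Formulation}

We study the differential equation
\begin{equation}\dot x(t)=f(x(t)),\label{eq:sys}\end{equation}
where $f:\R^n\to\R^n$ has a global Lipschitz constant $L\ge1$ and $f(0)=0$. Throughout, $\|\cdot\|$ is the maximum norm, Lipschitz constants refer to this norm, and $K=[-1,1]^n$. For locally Lipschitz $V$ we write $DV(x)v$ for $\limsup_{t\searrow0}(V(x+tv)-V(x))/t$. We assume that the flow $\varphi_t$ satisfies
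\begin{equation}\|\varphi_t(x)\|\le\kappa e^{-t/\kappa}\|x\|\qquad(x\in\R^n,\ t\ge0)\label{eq:exp}\end{equation}
for an integer $\kappa\ge2$. Let $T=2\kappa\ln\kappa$. The \emph{sensitivity} $S$ is the smallest common Lipschitz constant of the maps $\varphi_t$, $0\le t\le T$. By Gronwall's lemma, $1\le S\le e^{LT}$.

A classical converse Lyapunov function is
\[V_f(x)=2\kappa\max_{0\le t\le T}e^{t/(2\kappa)}\|\varphi_t(x)\|.\]
By \eqref{eq:exp} the maximum equals the supremum over all $t\ge0$. Thus $V_f(\varphi_t(x))\le e^{-t/(2\kappa)}V_f(x)$, and
\begin{equation}2\kappa\|x\|\le V_f(x)\le2\kappa^2\|x\|,\qquad DV_f(x)f(x)\le-\|x\|.\label{eq:Vf}\end{equation}
Moreover, $V_f$ has Lipschitz constant $2\kappa^2S$. We ask for networks that satisfy such inequalities at every point of $K$, up to a tolerance.

\begin{definition}
Let $\eps\in(0,1)$. A locally Lipschitz $W:\R^n\to\R$ is an $\eps$-Lyapunov function if for all $x\in K$
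\[\|x\|-\eps\le W(x)\le2\kappa^2\|x\|+\eps\quad\mbox{and}\quad DW(x)f(x)\le-\|x\|+\eps.\]
\end{definition}

Our lower bounds for deep networks use only that $W$ decreases strictly along solutions contained in $\partial K$. Hence they also apply to all strict Lyapunov functions in the usual sense.

We call \eqref{eq:sys} \emph{robustly stable} with constant $\kappa$ if there is a $\kappa$-Lipschitz function $V$ with
\begin{equation}V(0)=0,\qquad V(x)\ge\|x\|,\qquad DV(x)f(x)\le-\|x\|\qquad(x\in\R^n).\label{eq:rob}\end{equation}
This implies \eqref{eq:exp}. It also implies that exponential stability survives all perturbations of $f$ bounded by $\|x\|/(2\kappa)$.

\section{Small-gain conditions and Lyapunov functions}

Linear gains suffice for our purposes; see Dashkovskiy et al. (2011) for the nonlinear theory. Split $x$ into blocks $z_1,\ldots,z_q$, and split $f$ accordingly. Suppose that locally Lipschitz, positive definite and proper functions $V_i$ satisfy
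\begin{equation}DV_i(z_i)f_i(x)\le\alpha_i\Big(-V_i(z_i)+\sum_{j\ne i}\gamma_{ij}V_j(z_j)\Big)\label{eq:iss}\end{equation}
with $\alpha_i>0$, $\gamma_{ij}\ge0$ and $\gamma_{ii}=0$. The \emph{small-gain condition} requires that $\Gamma=(\gamma_{ij})$ has spectral radius less than one. Then some positive vector $\eta$ satisfies $\eta^T\Gamma<\eta^T$, and $\sum_i\eta_iV_i(z_i)/\alpha_i$ is a Lyapunov function.

\begin{definition}
The system \eqref{eq:sys} is critical if \eqref{eq:iss} holds for scalar subsystems, with $V_i=x_i^2$, $\alpha_i=1$ and a matrix $\Gamma$ of spectral radius one.
\end{definition}

With any smaller spectral radius, such a system would have a diagonal quadratic Lyapunov function. To verify \eqref{eq:iss} we will use that $f_i(x)=-x_i+u_i(x)$ with $|u_i(x)|\le\gamma|x_j|$ implies $2x_if_i(x)\le-x_i^2+\gamma^2x_j^2$.

\section{Deep neural networks and Boolean circuits}

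A \emph{ReLU network} is a feedforward network of arbitrary depth with activation function $t_+=\max\{t,0\}$, rational weights and affine outputs. Its \emph{size} is the number of bits needed to store it. Other activation functions and real weights are treated in Section \ref{sec:disc}. We denote by $F_\kappa$ the family of all ReLU networks $f$, in all dimensions, that satisfy \eqref{eq:exp}. The subfamily satisfying \eqref{eq:rob} is $F_\kappa^{\rm rob}$. The symbols $\poly(\cdot)$ and $\OO(\cdot)$ involve only absolute constants, unless stated otherwise.

A ReLU network can be evaluated exactly at a rational point in polynomial time. Indeed, the values of all neurons are at most exponentially large, and the product of all denominators in the weights and the input is a common denominator for them.

The operations $|\cdot|$, $\min$, $\max$ and
\[p\otimes q:=\max\{\min\{p,q\},\min\{-p,-q\}\}=\sgn(pq)\min\{|p|,|q|\}\]
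are ReLU networks with Lipschitz constant $1$. The operation $\otimes$ is associative and odd in each argument, and $p\otimes q=p$ if $|p|\le q$.

Boolean circuits have gates $\neg,\wedge,\vee$ and truth values $\pm1$, where $1$ means true. Replacing the gates of a circuit $C$ by $-,\min,\max$ yields a positively homogeneous, $1$-Lipschitz ReLU network $\widehat C$. With $\sgn0:=1$, induction over the gates shows
\begin{equation}C(\sgn x)\,\widehat C(x)\ge\min_i|x_i|.\label{eq:fuzzy}\end{equation}
In particular, $\widehat C(x)>0$ implies that $C(\sgn x)$ is true.

A \emph{formula of type $(d,m)$} is given by a circuit $\Phi_d(y,u^1,\ldots,u^d)$ with $y\in\{\pm1\}^k$ and $u^i\in\{\pm1\}^m$. Its value is $\Phi(y)=\Phi_0(y)$, where
\[\Phi_{i-1}(y,u^1,\ldots,u^{i-1}):=\forall u^i\;\neg\Phi_i(y,u^1,\ldots,u^i).\]
Two consecutive steps produce the prefix $\forall\exists$. Using dummy variables, every prenex formula with $q$ Boolean quantifiers thus has type $(2q,1)$.

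We recall some complexity theory, see Arora and Barak (2009). $\PSPACE$ is the class of languages decidable in polynomial space, and $\Ppoly$ is the class decidable by circuits of polynomial size. For each language in $\PSPACE$, membership of $y\in\{\pm1\}^k$ is expressed by a quantified formula $\Phi(y)$ of size polynomial in $k$. The \emph{nonuniform exponential time hypothesis} (cf.\ Impagliazzo and Paturi, 2001) asserts that satisfiability of 3-CNF formulas in $m$ variables cannot be decided by circuits of size $2^{o(m)}$. Two disjoint languages are \emph{separable} if some language in $\Ppoly$ contains the first and is disjoint from the second (cf.\ Grollmann and Selman, 1988). If all disjoint pairs of NP languages are separable, then integers can be factored by circuits of polynomial size. To see this, separate the pairs $(N,i)$ according to the $i$-th bit of the ordered prime factorization of $N$.

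\section{Results}

\subsection{The case of moderate sensitivity}

We first convert a Boolean circuit for the values of a smooth function into a network that also approximates its derivative.

\begin{lemma}\label{lem:compile}
Let $B$ and $1/\beta$ be positive integers. Let $U\in C^1(\R^n)$ be $B$-Lipschitz with $|U(0)|\le B$ and $\|DU(x)-DU(x')\|_1\le B\|x-x'\|$. Let $M$ and $H$ be powers of two with $n<M\le2n$ and $H<\beta/(80n^2B)$, and put $\omega=H/(8M)$. Suppose that a circuit of size $N$ computes $U$ up to an error $H^2$ on $\omega\Z^n\cap[-2,2]^n$. Then there is a ReLU network $W$ of size $\poly(N,n,\log(1/H))$ such that on $(-3/2,3/2)^n$ the function $W-U$ is bounded by $\beta$ and is $2\beta$-Lipschitz.
\end{lemma}

\noindent{\bf Proof:} For $j=0,\ldots,M-1$ let $\mathcal G_j=H\Z+8j\omega$ and $d_j(x)=\min_i\dist(x_i,\mathcal G_j)$. Each coordinate $x_i$ is closer than $4\omega$ to at most one $\mathcal G_j$. Since $M>n$, for every $x$ there is a $j$ with $d_j(x)\ge4\omega$. On $[-2,2]^n$ the function $d_j$ is a ReLU network, because the distance to $\mathcal G_j$ is obtained by $\OO(\log(1/H))$ reflections.

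Let $\widetilde U$ be the output of the circuit. If $d_j(x)\ge\omega$, let $z$ be the lower corner of the cell of $\mathcal G_j^n$ that contains $x$, and put
\[\ell_j(x)=\widetilde U(z)+\sum_{i=1}^ng_i\,(x_i-z_i),\qquad g_i=\frac{\widetilde U(z+He_i)-\widetilde U(z)}{H}.\]
On this cell $\|g-DU\|_1\le n(BH+2H)+BH\le4nBH\le\beta$. Consequently
\[|\ell_j(x)-U(x)|\le H^2+4nBH^2<\beta\omega.\]

A network of the required size computes $\ell_j$ exactly on $\{d_j\ge\omega\}$. It finds the binary digits of the cell index by bisection. Each comparison of $x_i$ with a point $t\in\mathcal G_j$ is carried out by $\min\{1,(x_i-t)_+/\omega\}\in\{0,1\}$. The network then simulates the Boolean computation of the digits of $\widetilde U(z)$ and $g_i$. Finally, it multiplies each digit $b\in\{0,1\}$ of $g_i$ with $x_i-z_i\in[0,1]$ by forming $\min\{b,x_i-z_i\}$. We truncate the output to $[-4B,4B]$ and call the resulting network $\ell_j$ again. As $|U|\le3B$ on $[-2,2]^n$, the truncation has no effect where $d_j\ge\omega$. Now set
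\[W=\min_j\Big(\ell_j+\beta(4\omega-d_j)_++\frac{8B}{\omega}(2\omega-d_j)_+\Big).\]
A term with $d_j\ge4\omega$ is smaller than $U+\beta\omega$. A term with $\omega\le d_j\le2\omega$ is larger than $U+\beta\omega$. So is a term with $d_j<\omega$, since it is at least $4B$. Hence the minimum is attained only by terms with $d_j>2\omega$, and $|W-U|\le\beta\omega$. For these terms $z$ is locally constant, so their difference to $U$ is locally $2\beta$-Lipschitz. The same then holds for $W-U$, and the claim follows because the cube is convex. \qed

\begin{theorem}\label{thm:upper}
For each $f\in F_\kappa$ and $\eps\in(0,1)$ there is an $\eps$-Lyapunov function that is a ReLU network of size
\[\poly(\size(f),\kappa,L,S,1/\eps).\]
If $\PSPACE\subseteq\Ppoly$, then there is one of size $\poly(\size(f),\log(\kappa LS/\eps))$.
\end{theorem}

\noindent{\bf Proof:} We round $L$, $S$ and $1/\eps$ up to integers. Put $\mu=2\kappa^2S$, $\delta=\eps/(4\mu L)$ and $\beta=\eps/(4L)$. Let $U(x)$ be the mean value of $V_f$ over $x+[-\delta,\delta]^n$. Then $DU(x)$ is the mean value of $DV_f$, which exists almost everywhere and satisfies $\|DV_f\|_1\le\mu$. From \eqref{eq:Vf} we obtain
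\[|U-V_f|\le\eps/4,\qquad DU(x)f(x)\le-\|x\|+\delta+\mu L\delta\le-\|x\|+\eps/2.\]
The symmetric difference of the cubes around $x$ and $x'$ has relative volume at most $n\|x-x'\|/\delta$. Hence $U$ satisfies the hypotheses of Lemma \ref{lem:compile} with $B=n\mu/\delta$. Since $\|f\|\le L$ on $K$, the network $W$ from that lemma is an $\eps$-Lyapunov function. We take $H$ as large as the lemma permits, so $1/H\le\poly(n,\kappa,L,S,1/\eps)$. It remains to compute $U$ up to $H^2$.

For $\|x_0\|\le3$ we run the Euler scheme with step size $h$ and round each iterate $x_l$ with error at most $h^2$. As long as $\|x_{l-1}\|\le4\kappa$, estimate \eqref{eq:exp} gives $\|x_l-\varphi_h(x_{l-1})\|\le3\kappa^2L^2h^2$. Thus for $jh\le T$
\[\|x_j-\varphi_{jh}(x_0)\|\le\sum_{l=1}^j\big\|\varphi_{(j-l)h}(x_l)-\varphi_{(j-l)h}(\varphi_h(x_{l-1}))\big\|\le3ST\kappa^2L^2h.\]
If the right hand side is at most $1$, then the bound $\|x_j\|\le4\kappa$ persists by induction. Since the solution has speed at most $3\kappa L$, we can therefore compute $V_f(x_0)$ up to $H^2/4$ with $1/h\le\poly(1/H)$. This takes time $\poly(\size(f),1/H)$ and space $\poly(\size(f),\log(1/H))$.

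For the first claim we replace the mean value by an average over random offsets in $[-\delta,\delta]^n$. The function $V_f$ varies by at most $1$ on each cube. By Hoeffding's inequality and a union bound, some fixed choice of $\OO(H^{-4}n\log(1/\omega))$ offsets has error at most $H^2/4$ at all grid points. Rounding the offsets to accuracy $H^2/(4\mu)$ adds another $H^2/4$. This yields a circuit of size $\poly(\size(f),1/H)$.

For the second claim we use a Riemann sum of mesh at most $H^2/(4\mu)$. Its nodes can be enumerated and its terms added in space $\poly(\size(f),\log(1/H))$. The digits of the result thus define one language in $\PSPACE$. Its input consists of $f$, the binary numbers $\kappa,L,S,1/\eps$, a grid point and a digit position. (The algorithm aborts if an iterate exceeds $4\kappa$.) Circuits of polynomial size for this language give the claim. \qed

\subsection{Stable systems that evaluate formulas}

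For the lower bounds we begin with a time varying equation that evaluates a formula $\Phi$ of type $(d,m)$. Let $\tau$ be its time variable, and let
\[h_i=2^{-3-(m+2)i},\qquad\theta=h_d/4,\qquad\theta_i=\theta^{d-i+1},\qquad\Lambda=16(d+2)\log_2(1/\theta)=\OO(d^2m).\]
We put $\tau_0=\tau-3/8$ and define, for $i=1,\ldots,d$ and $l=1,\ldots,m$,
\[\zeta^i_1=|\tau_{i-1}|-h_{i-1}/2,\qquad\zeta^i_{l+1}=|\zeta^i_l|-2^{-l-2}h_{i-1},\qquad\tau_i=\zeta^i_{m+1}.\]
In the \emph{chain} $\tau_0,\zeta^1_1,\ldots,\zeta^1_m,\tau_1,\zeta^2_1,\ldots,\tau_d$, each member is the modulus of its predecessor minus a constant. Let $\Pi_i$ be the $\otimes$-product of all members from $\tau_0$ to $\tau_{i-1}$. Where $\Pi_i\ne0$, its sign equals $d|\tau_{i-1}|/d\tau$. With $\zeta^i=(\zeta^i_1,\ldots,\zeta^i_m)$ and the pulses $P_i=\min\{\theta_i,h_i/4-|\tau_i|\}_+$ we define
\[s_d=\min\{P_d,\widehat\Phi_d(y,\zeta^1,\ldots,\zeta^d)\}_+,\qquad s_i=(P_i-|a_{i+1}|)_+\quad(0\le i<d).\]
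The equation for $a=(a_0,\ldots,a_d)$ is
\begin{equation}a_0'=\min\{(3/4-\tau)_+,\;1/4,\;\Lambda|a_0|+s_0\},\qquad a_i'=-\Pi_i\otimes s_i\quad(1\le i\le d).\label{eq:eval}\end{equation}

\begin{lemma}\label{lem:eval}
Let $y\in\R^k$ with all $|y_i|\ge1/2$. The solution of \eqref{eq:eval} with $a(0)=0$ satisfies $\|a'\|\le1/4$, and $a'=0$ outside $[1/4,3/4]$. For $\tau\ge3/4$ we have $a_0(\tau)\ge1/128$ if $\Phi(\sgn y)$ is true, and $a_0(\tau)=0$ otherwise.
\end{lemma}

\noindent{\bf Proof:} An \emph{$i$-cell} is an interval of $\tau$ that $\tau_i$ maps affinely onto $[-h_i,h_i]$. The only $0$-cell is $[1/4,1/2]$. In each half of an $(i-1)$-cell, the interval where $h_{i-1}/4\le|\tau_{i-1}|\le3h_{i-1}/4$ is folded $m$ times at its midpoint. It therefore consists of $2^m$ $i$-cells. On the interior of each of them $u^i=\sgn\zeta^i$ is constant, and every $u^i\in\{\pm1\}^m$ occurs once. Outside the $i$-cells we have $|\tau_i|\ge h_i$, hence $P_i=s_i=0$. Each $i$-cell thus carries a label $(u^1,\ldots,u^i)$. We call the cell true if $\Phi_i(\sgn y,u^1,\ldots,u^i)$ is true.

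On an $i$-cell, every member of the chain preceding $\tau_i$ is affine with slope $\pm1$ and has no zero in the interior. Its modulus is thus at least $h_i-|\tau_i|$. Where $P_i>0$, this is larger than $3h_i/4\ge\theta_i$.

We claim that $s_i=P_i$ on true $i$-cells and $s_i=0$ elsewhere. For $i=d$ this follows from the last observation and \eqref{eq:fuzzy}. Assume the claim for some $i\ge1$. The same observation gives $|\Pi_i|\ge s_i$. Hence $a_i'=s_i$ on the first half and $a_i'=-s_i$ on the second half of each $(i-1)$-cell. Both halves contain the same number $\nu$ of true $i$-cells, so $a_i$ vanishes at the ends of all $(i-1)$-cells. On the middle part $|\tau_{i-1}|\le h_{i-1}/4$, the value of $a_i$ is $\nu$ times the area of one pulse $P_i$. This area is at least $\theta_ih_i/4\ge\theta_{i-1}$. Thus $s_{i-1}=P_{i-1}$ on the cell if $\nu=0$, and $s_{i-1}=0$ otherwise. This is the claim for $i-1$.

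If $\Phi(\sgn y)$ is false, then $s_0\equiv0$ and so $a_0\equiv0$. If it is true, then $a_0(1/2)\ge\int s_0\ge\theta^{d+2}$. Moreover, $a_0$ is nondecreasing and $a_0'\ge\min\{1/8,\Lambda a_0\}$ on $[1/2,5/8]$. If $\Lambda a_0$ stayed below $1/8$ on $[1/2,9/16]$, we would get $a_0(9/16)\ge\theta^{d+2}e^{\Lambda/16}\ge1$, a contradiction. Hence $a_0'\ge1/8$ on $[9/16,5/8]$, which gives $a_0(5/8)\ge1/128$. The assertions on $a'$ follow from \eqref{eq:eval}, because all $s_i$ are at most $1/4$ and vanish outside $[1/4,1/2]$. \qed

We now embed such equations into a stable autonomous system. A planar rotation serves as a clock. In each half revolution the computation is carried out, tested and undone. The test is $C_+$ in the upper half and $C_-$ in the lower half, and a failed test switches on damping. At least one test fails in every revolution, which gives stability. A successful test produces an undamped half revolution, along which every Lyapunov function must still decrease.

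\begin{proposition}\label{prop:system}
There is an absolute constant $\kappa_0$ with the following property. Let $\Phi=(\Phi^1,\ldots,\Phi^J)$, $J\ge0$, be formulas of type $(d,m)$ in $y\in\{\pm1\}^k$. Let $C_\pm(y,v)$, $v\in\{\pm1\}^J$, be circuits such that $C_+(y,v)\wedge C_-(y,v)$ is unsatisfiable. Then one can construct in polynomial time a ReLU network $f$ in dimension $n=k+J(d+1)+6$, with $L=\OO(d^2m)$, and affine maps $p_\pm:\R^k\to\R^n$ such that the following holds.
\begin{enumerate}[(a)]
\item The system is critical and $f\in F_{\kappa_0}$.
\item Let $1/2\le|y_i|\le1$ for all $i$, let $\bar y=\sgn y$ and $\sigma\in\{+,-\}$. If $C_\sigma(\bar y,\Phi(\bar y))$ is true, then $\varphi_t(p_\sigma(y))\in\partial K$ for $0\le t\le\pi$ and $\varphi_\pi(p_\sigma(y))=p_{-\sigma}(y)$.
\item If $C_+(y,v)\wedge C_-(y,v')$ is unsatisfiable even with independent $v$ and $v'$, then $f\in F_{\kappa_0}^{\rm rob}$.
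\end{enumerate}
\end{proposition}

\noindent{\bf Proof:} \emph{Construction.} The state is $x=(r,\tilde r,\xi)$ with $\xi=(\rho,y,c,w)$. Here $r,\tilde r,\rho\in\R$, $y\in\R^k$, $c\in\R^2$, and $w=(w_0,a^1,\ldots,a^J)$ with $w_0\in\R$ and $a^j\in\R^{d+1}$. Define $G(\rho,y,w)$ as follows. Its $w_0$-component is $\rho/4$. Its $a^j$-component is the right hand side of \eqref{eq:eval} for $\Phi^j$, where $\tau$ is replaced by $4w_0$ and every constant term is multiplied by $\rho$. The constants subtracted along the chain sum to less than $1$, so $G$ has Lipschitz constant $\Lambda+\OO(1)$. Let $\dot\xi=g(\xi)$ denote the system
\begin{equation}\dot\rho=0,\qquad\dot y=0,\qquad\dot c=(-c_2,c_1),\qquad\dot w=c_1\otimes c_2\otimes G(\rho,y,w),\label{eq:g}\end{equation}
where $\otimes$ acts componentwise. Note that $\|g(\xi)\|\le\|c\|$. With $v_j=256a^j_0-\rho$ we define the damping $E$ by
\begin{align*}
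E_\pm&=\min\{8(\pm c_2-2|c_1|),\;r-\widehat C_\pm(2y,v)\},\\
E&=\max\{0,\;\|x\|-r,\;2r-4\|c\|,\;E_+,\;E_-\}.
\end{align*}
It has Lipschitz constant $258$. The vector field $f$ is given by
\begin{equation}\dot r=-r+\min\{\tilde r_+,(r-E)_+\},\qquad\dot{\tilde r}=-\tilde r+r,\qquad\dot\xi=-\xi+(\xi+g(\xi))\otimes(4r_+).\label{eq:f}\end{equation}
It has the stated dimension and Lipschitz constant, and polynomial size. The point $p_\pm(y)$ has the given $y$-component, $r=\tilde r=\rho=1$, $c=(\pm1,0)$ and $w=0$.

We record three facts. First, $f(x)=-x+u(x)$ with $\|u(x)\|\le4|r|$. Hence every subvector $z$ of $x$ satisfies
\begin{equation}\|\dot z\|\le\|z\|+4|r|\quad\mbox{and}\quad D\|z\|\,\dot z\le-\|z\|+4|r|.\label{eq:norm}\end{equation}
Moreover, $\dot r=-r$ for $r\le0$, while $-r\le\dot r\le-\min\{E,r\}$ for $r>0$.

Second, on the set $Z=\{x:r>0,\ E<r/2\}$ we have $\|x\|<3r/2$ and $\|c\|>3r/8$. Thus $\|\xi+g(\xi)\|<4r$, and $\dot\xi=g(\xi)$ on $Z$. If in addition $\pm c_2\ge4|c_1|$, then the first entry of $E_\pm$ exceeds $r$. Therefore
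\begin{equation}x\in Z\ \mbox{ and }\ \pm c_2\ge4|c_1|\quad\Longrightarrow\quad\widehat C_\pm(2y,v)>r/2.\label{eq:test}\end{equation}

Third, consider a solution of \eqref{eq:g} and a time at which $c$ lies on a coordinate axis. The function $c_1\otimes c_2$ is odd about this time. By uniqueness of solutions, $w$ is even about it. We call this \emph{reversibility}.

\emph{Proof of (a).} The $r$-component of $u$ is bounded by $|\tilde r|$, the $\tilde r$-component by $|r|$, and all others by $4|r|$. The only cycle in the resulting gain matrix is the one between $r$ and $\tilde r$, with both gains equal to one. So the system is critical.

No solution stays in $Z$ during a closed time interval of length $2\pi$. Otherwise $c$ would lie on the vertical axis at two times that differ by $\pi$, once on each side of the origin. By reversibility about the midpoint of these times, $(y,v)$ would be the same at both. By \eqref{eq:test} and \eqref{eq:fuzzy}, its sign vector would satisfy $C_+\wedge C_-$, which is impossible.

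If $r(0)>0$, then $r$ stays positive, and so $E/r\ge1/2$ at some time in $[0,2\pi]$. On $Z$ we have $\|\dot x\|\le6r$ and thus $|\frac{d}{dt}(E/r)|<2000$ almost everywhere. Hence $E/r\ge1/4$ during the following $1/8000$ time units. As $r$ never increases, we obtain $|r(7)|\le e^{-1/32000}|r(0)|$. This also holds if $r(0)\le0$. So $|r|$ decays exponentially with absolute constants, and \eqref{eq:norm} with $z=x$ yields \eqref{eq:exp} with an absolute $\kappa_0$.

\emph{Proof of (b).} Let $\xi(t)$ be the solution of \eqref{eq:g} that starts in the $\xi$-component of $p_\sigma(y)$, and let $x(t)=(1,1,\xi(t))$. Then $c=\sigma(\cos t,\sin t)$, and $c_1\otimes c_2=\min\{\cos t,\sin t\}$ on $[0,\pi/2]$. The integral of this function is $2-\sqrt2<1$. By reversibility $w(\pi-t)=w(t)$. Hence $\|x(t)\|=1$ on $[0,\pi]$ and $x(\pi)=p_{-\sigma}(y)$. It suffices to show $E(x(t))=0$ on $[0,\pi]$, for then $x(t)$ solves \eqref{eq:f}.

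Let $t_0=\arcsin(1/4)$. The function $\tau=4w_0$ is increasing on $[0,\pi/2]$, with $\tau(t_0)=4-\sqrt{15}<1/4$. On $[t_0,\pi/3]$ we have $c_1\otimes c_2\ge1/4$ and $\dot\tau=1$, so $\tau(\pi/3)>\pi/3-t_0>3/4$. By the first assertion of Lemma \ref{lem:eval}, on $[0,\pi/2]$ the component $a^j(t)$ is therefore the solution of \eqref{eq:eval} evaluated at $\tau(t)$. The second assertion and reversibility give $\Phi^j(\bar y)v_j\ge1$ on $[\pi/3,2\pi/3]$. There \eqref{eq:fuzzy} yields $\widehat C_\sigma(2y,v)\ge1$, hence $E_\sigma\le0$. On the rest of $[0,\pi]$ we have $|c_2|\le2|c_1|$, so again $E_\sigma\le0$. Finally, $E_{-\sigma}\le0$ because $\sigma c_2\ge0$, and $2-4\|c\|<0$. Thus $E=0$.

\emph{Proof of (c).} The function
\[\lambda(y)=\sup_{v\in\R^J}\min\{1,\;2\widehat C_+(2y,v)_+\}\]
is $4$-Lipschitz with values in $[0,1]$. Let $x\in Z$. If $c_2\ge4|c_1|$, then $\lambda(y/r)=1$ by \eqref{eq:test} and homogeneity. If $-c_2\ge4|c_1|$, then $\lambda(y/r)=0$ by \eqref{eq:test}, \eqref{eq:fuzzy} and the hypothesis of (c).

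Let $\vartheta$ be the polar angle of $c$. Fix a continuous, piecewise affine, $2\pi$-periodic function $\psi\ge0$ that has slope $-1$ except on the arc $|\vartheta+\pi/2|\le1/5$. This arc lies in the cone $-c_2\ge4|c_1|$. For $z=(r,y,c)$ put $\chi(z)=\min\{r,4\|c\|,3r-\|z\|\}_+$ and
\[\Psi(z)=\chi(z)\Big[\lambda(y/r)\,\psi(\vartheta)+\big(1-\lambda(y/r)\big)\,\psi(\vartheta+\pi)\Big],\]
with $\Psi=0$ where $\chi=0$. Where $\chi>0$ we have $\|y\|\le3r$. There the bracket is bounded and has local Lipschitz constant $\OO(1/r+1/\|c\|)=\OO(1/\chi)$. Hence $\Psi$ has an absolute Lipschitz constant $\kappa_1$. We claim that $Q(z)=\Psi(z)+(14\kappa_1+2)|r|$ satisfies
\begin{equation}DQ(z)\dot z\le-|r|\qquad\mbox{for all }x\in\R^n.\label{eq:Q}\end{equation}

For $x\in Z$ we have $\chi=r$ near $z$, $\dot y=0$ and $\dot\vartheta=1$. Each term in the bracket has weight zero on its exceptional arc. So the rotation of $c$ contributes exactly $-r$ to the derivative of $\Psi$. The motion of $r$ contributes at most $\kappa_1|\dot r|$, which is outweighed by the decrease of the second term of $Q$. For $x\notin Z$ we have $D|r|\,\dot r\le-|r|/2$. Either $\|z\|>3r$ and $\Psi$ vanishes near $z$, or $\|\dot z\|\le7|r|$ by \eqref{eq:norm}. In both cases $D\Psi(z)\dot z\le7\kappa_1|r|$. This proves \eqref{eq:Q}.

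By \eqref{eq:norm} and \eqref{eq:Q}, the function $V(x)=\|x\|+4Q(z)$ satisfies \eqref{eq:rob}. Its Lipschitz constant is absolute, and we enlarge $\kappa_0$ accordingly. \qed

\subsection{The general case}

We can now prove the main result. Let $N_\eps(f)$ be the smallest size of a ReLU network that is an $\eps$-Lyapunov function for $f$.

\begin{theorem}\label{thm:main}
Fix $\kappa\ge\kappa_0$, and allow all constants to depend on $\kappa$.
\begin{enumerate}[(a)]
\item A bound $N_\eps(f)\le\poly(\size(f),L,1/\eps)$ holds on $F_\kappa$ if and only if $\PSPACE\subseteq\Ppoly$.
\item The bound $N_\eps(f)\le\poly(\size(f),1/\eps)\,e^{\OO(L)}$ holds on $F_\kappa$. Under the nonuniform exponential time hypothesis, $e^{\OO(L)}$ cannot be replaced by $e^{o(L)}$.
\item If the bound in (a) holds on the subfamily $F_\kappa^{\rm rob}$, then all disjoint pairs of NP languages are separable. In particular, integers can then be factored by circuits of polynomial size.
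\end{enumerate}
All lower bounds hold already for $\eps=1/2$ and critical systems.
\end{theorem}

\noindent{\bf Proof:} The upper bounds in (a) and (b) follow from Theorem \ref{thm:upper} and $S\le e^{LT}$.

For the lower bounds, let $f$ be a system from Proposition \ref{prop:system}, and let $W$ be a ReLU network with $DW(x)f(x)<0$ on $\partial K$. By part (b) of the proposition, for all $y\in\{\pm1\}^k$
\begin{equation}C_\sigma(y,\Phi(y))\mbox{ is true}\quad\Longrightarrow\quad W(p_\sigma(y))>W(p_{-\sigma}(y)).\label{eq:read}\end{equation}
The comparison on the right is computed from $y$ by a circuit of size $\poly(n,\size(W))$.

For (a), take a language in $\PSPACE$ and a formula $\Phi^1$ of polynomial size that expresses it on $\{\pm1\}^k$. Choose $J=1$, $C_+=v_1$ and $C_-=\neg v_1$. Then $\size(f)$ and $L$ are polynomial in $k$. By \eqref{eq:read}, $y$ belongs to the language if and only if $W(p_+(y))>W(p_-(y))$. A polynomial bound on $N_{1/2}(f)$ thus places the language in $\Ppoly$.

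For (b), let $y$ encode a 3-CNF formula in $m$ variables, with $k=\OO(m^3)$. Unsatisfiability is expressed by a formula of type $(1,m)$. The same choice of $C_\pm$ now gives $\size(f)\le\poly(m)$ and $L=\OO(m)$. A bound with $e^{o(L)}$ would yield circuits of size $2^{o(m)}$ for satisfiability.

For (c), let $C_\pm(y,v)$ with $v\in\{\pm1\}^m$ be verifiers of two disjoint NP languages, and let $C=C_+\vee C_-$. Then Proposition \ref{prop:system}(c) applies. We choose $J=m$ and
\[\Phi^j(y)=\exists v\,\forall v'\,\big[C(y,v)\wedge v_j\wedge\big(v'<v\Rightarrow\neg C(y,v')\big)\big],\]
where $<$ is the lexicographic order. These formulas can be written with type $(3,m)$. If $y$ belongs to the language verified by $C_\sigma$, then $\Phi(y)$ is its first witness, so $C_\sigma(y,\Phi(y))$ is true. By \eqref{eq:read}, comparing $W(p_+(y))$ with $W(p_-(y))$ separates the two languages. \qed

\subsection{The case of shallow networks}

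The architectures in Gr\"une (2020, 2021) have a single nonlinear layer. They compute sums of functions of a few linear forms. For such sums we obtain a lower bound without any complexity assumption. We use the theorem of Forster (2002): a real matrix whose entries are nonzero and have the signs of an $M\times M$ Hadamard matrix has rank at least $\sqrt M$.

\begin{theorem}\label{thm:shallow}
For every even $n\ge8$ there is a critical $f\in F_{\kappa_0}^{\rm rob}$ with $\size(f)\le\poly(n)$, $L=\OO(1)$ and $N_\eps(f)\le\poly(n,1/\eps)$, for which the following holds. Let
\[W(x)=\sum_{i=1}^NW_i(A_ix),\qquad A_i\in\R^{q\times n},\]
be a $\frac12$-Lyapunov function with arbitrary Lipschitz functions $W_i:\R^q\to\R$. If $\mu\ge2$ is a global Lipschitz constant of $W$, then
\[N\ge\frac{2^{(n-6)/4}}{\big(c_0\,n\ln(n\mu)\big)^q}\]
with an absolute constant $c_0$.
\end{theorem}

\noindent{\bf Proof:} Let $k=n-6$ and split $y=(y',y'')$ into two halves. Let $I(y)\in\{\pm1\}$ be the inner product modulo two of the bit strings $y'$ and $y''$. Its values form a Hadamard matrix of order $2^{k/2}$. We apply Proposition \ref{prop:system} with $J=0$, $d=m=1$, $C_+=I$ and $C_-=\neg I$. The bound on $N_\eps(f)$ follows from Theorem \ref{thm:main}(b).

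The function $\Delta(y)=W(p_+(y))-W(p_-(y))$ is bounded by $2\mu$ on $\R^k$. By Proposition \ref{prop:system}(b), we have $I(\bar y)\Delta(y)\ge\pi/2$ whenever $\bar y\in\{\pm1\}^k$ and $\|y-\frac34\bar y\|\le\frac14$. Let $\bar\Delta$ be the convolution of $\Delta$ with the centered Gaussian density with variance $\nu^2$ in each coordinate, where $\nu^{-2}=32\ln(32k\mu)$. The Gaussian mass outside $[-\frac14,\frac14]^k$ is at most $2ke^{-1/(32\nu^2)}=1/(16\mu)$. Hence
\[I(\bar y)\,\bar\Delta(\tfrac34\bar y)\ge\tfrac{31}{32}\cdot\tfrac\pi2-\tfrac18>1.\]

The convolution formula extends $\bar\Delta$ to an entire function with $|\bar\Delta(y)|\le2\mu\exp(\|{\rm Im}\,y\|_2^2/(2\nu^2))$. Thus $t\mapsto\bar\Delta(\frac34t\bar y)$ is bounded by $2\mu e^{2k/\nu^2}$ on the complex disc $|t|\le2$. Let $P$ be the Taylor polynomial of $\bar\Delta$ at $0$ of degree $\ell$. By Cauchy's estimates, $|P-\bar\Delta|\le2\mu e^{2k/\nu^2}2^{-\ell}$ at all points $\frac34\bar y$. For some $\ell=\OO(n\ln(n\mu))$ this is less than $1$, and then $P(\frac34\bar y)$ has the sign $I(\bar y)$.

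Now $\Delta$ is a sum of $N$ bounded functions, each of which depends on $y$ only through $q$ linear forms. Convolution and Taylor expansion preserve invariance along the common kernel of these forms. So $P$ is a sum of $N$ terms $P^i(A_i'y'+A_i''y'')$, with polynomials $P^i$ of degree at most $\ell$ in $q$ variables. Expanding each term in monomials of $A_i'y'$ shows that the matrix with entries $P(\frac34\bar y',\frac34\bar y'')$ has rank at most $N(\ell+1)^q$. By Forster's theorem this number is at least $2^{k/4}$. \qed

Linear layers can be merged into the adjacent layer. Hence the case $q=1$ covers every network with one nonlinear layer and a Lipschitz activation function, such as softplus, tanh or ReLU. Such a network needs exponentially many neurons or weights with exponentially many digits. In contrast to depth separations for a prescribed target function, as in Eldan and Shamir (2016), the bound holds for all Lyapunov functions of the system at once.

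\subsection{The case of training under a small-gain condition}

Gr\"une (2020) asked for methods that actually compute the networks whose existence the small-gain condition guarantees. In the worst case this cannot be done efficiently, even if the subsystems are known and the architecture may be chosen freely.

\begin{corollary}
Consider ReLU networks $f\in F_{\kappa_0}^{\rm rob}$ that are given together with subsystems of dimension at most $3$ for which the small-gain condition holds. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm returns for each such $f$ a ReLU network $W$ with $DW(x)f(x)<0$ on $\partial K$. This remains true if a solution $W$ of polynomial size is promised to exist.
\end{corollary}

\noindent{\bf Proof:} Given a circuit $C(v)$, let $C_+=C\wedge v_1$ and $C_-=C\wedge\neg v_1$. Construct $f$ as in the proof of Theorem \ref{thm:main}(c), with $k=0$.

Suppose that exactly one of $C_\pm$ is satisfiable. Then \eqref{eq:Q} holds with $z=(r,c)\in\R^3$. By \eqref{eq:norm}, the function $V_1=(\|z\|+4Q(z))^2$ satisfies \eqref{eq:iss} with all gains equal to zero. Each remaining coordinate forms a subsystem whose only nonzero gain comes from $z$. So $\Gamma$ has spectral radius zero. Moreover, $\lambda$ is the constant $0$ or $1$, so $V=\|x\|+4Q(z)$ can be evaluated in polynomial time. The proof of Theorem \ref{thm:upper}, with $V$ in place of $V_f$, yields a solution of polynomial size. The algorithm must therefore succeed, and by \eqref{eq:read} its output tells us which of $C_\pm$ is satisfiable.

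We conclude with the self-reduction argument of Selman (1979). For arbitrary $C$, run the algorithm up to its time bound and fix $v_1$ as its output suggests, or arbitrarily if it fails. If $C$ is satisfiable, it remains so: either both choices are good, or the previous paragraph applies. Repeating this for all variables decides satisfiability in polynomial time. \qed

\section{Discussion}\label{sec:disc}

We add some remarks on the scope and the limits of these results.

\begin{enumerate}[(i)]
\item The lower bounds for deep networks are conditional. By Theorem \ref{thm:main}(a) this cannot be avoided, since any superpolynomial lower bound on $F_\kappa$ would prove $\PSPACE\not\subseteq\Ppoly$. Proposition \ref{prop:system}, the first part of Theorem \ref{thm:upper} and Theorem \ref{thm:shallow} are unconditional.

\item The lower bounds extend to other activation functions and to mere approximation of values. Let $V$ satisfy $DV(x)f(x)\le-\|x\|$, and let $|W-V|\le1$ on $K$. Then the two values in \eqref{eq:read} differ by at least $\pi-2$. Suppose that $W$ has $N$ neurons, real weights of modulus at most $2^b$, and a fixed Lipschitz activation function computable in polynomial time. Rounding to $\poly(n,N,b)$ digits yields a circuit of size $\poly(n,N,b)$ that evaluates $W$ up to $1/10$. This suffices for the proof of Theorem \ref{thm:main}.

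\item For robustly stable systems the dimension is really the source of the difficulty. Applying the proof of Theorem \ref{thm:upper} to $V$ from \eqref{eq:rob}, with a lookup table as the circuit, gives $N_\eps(f)\le(n\kappa L/\eps)^{\OO(n)}$ on $F_\kappa^{\rm rob}$. This is polynomial for fixed $n$. In the proof of Theorem \ref{thm:main}(c) we have $n=k+4m+6$. Hence a disjoint NP pair that requires separating circuits of size $2^{\Omega(k+m)}$ forces $N_{1/2}(f)\ge2^{\Omega(n)}$. We have not obtained an exact equivalence for $F_\kappa^{\rm rob}$.

\item Theorem \ref{thm:upper} needs no training. Given $\kappa$, $L$ and a bound on $S$, its proof is a randomized algorithm that writes down the network in time polynomial in the same quantities as its size. The proof uses only that $f$ is Lipschitz and can be evaluated efficiently. Polynomial stiffness is harmless. For instance, $S\le\sqrt n$ whenever the flow is nonexpansive in the Euclidean norm, regardless of $L$.

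\item The hard systems are worst case constructions, and their vector fields have exponentially fine features. The lower bounds are not claimed for polynomial vector fields or for particular models from applications.
\end{enumerate}

\section{Conclusion}

Unless $\PSPACE\subseteq\Ppoly$, a short description and uniform exponential stability do not guarantee a small neural Lyapunov function, whatever the depth of the network. The guarantee provided by the small-gain condition is lost already at spectral radius one. A second guarantee, independent of any subsystem structure, is a polynomial bound on the sensitivity of the flow. Exploiting it requires more than one nonlinear layer.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

A.A. Ahmadi and R.M. Jungers (2016). Lower bounds on complexity of Lyapunov functions for switched linear systems. \emph{Nonlinear Anal. Hybrid Syst.}, 21, 118--129.

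S. Arora and B. Barak (2009). \emph{Computational Complexity: A Modern Approach}. Cambridge University Press.

C.H. Bennett (1973). Logical reversibility of computation. \emph{IBM J. Res. Develop.}, 17, 525--532.

X. Chen, X. Deng, and S.-H. Teng (2009). Settling the complexity of computing two-player Nash equilibria. \emph{J. ACM}, 56(3).

S. Dashkovskiy, H. Ito, and F. Wirth (2011). On a small gain theorem for ISS networks in dissipative Lyapunov form. \emph{Eur. J. Control}, 17, 357--365.

R. Eldan and O. Shamir (2016). The power of depth for feedforward neural networks. In \emph{Proc. COLT}.

J. Fearnley, P. Goldberg, A. Hollender, and R. Savani (2023). The complexity of gradient descent: $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. \emph{J. ACM}, 70(1).

J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65, 612--625.

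P. Giesl and S. Hafstein (2015). Review on computational methods for Lyapunov functions. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 20, 2291--2331.

J. Grollmann and A.L. Selman (1988). Complexity measures for public-key cryptosystems. \emph{SIAM J. Comput.}, 17, 309--335.

L. Gr\"une (2020). Overcoming the curse of dimensionality for approximating Lyapunov functions with deep neural networks under a small-gain condition. arXiv:2001.08423.

L. Gr\"une (2021). Computing Lyapunov functions using deep neural networks. \emph{J. Comput. Dyn.}, 8, 131--152.

R. Impagliazzo and R. Paturi (2001). On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62, 367--375.

W. Kang and Q. Gong (2020). Neural network approximations of compositional functions with applications to dynamical systems. arXiv:2012.01698.

A. Kawamura (2010). Lipschitz continuous ordinary differential equations are polynomial-space complete. \emph{Comput. Complexity}, 19, 305--332.

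J. Liu (2026). Universal approximation of maximal Lyapunov functions with anchored neural networks. arXiv:2608.17290.

A.L. Selman (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Math. Systems Theory}, 13, 55--65.

M. Sperl, J. Mysliwitz, and L. Gr\"une (2025a). On the existence and neural network representation of separable control Lyapunov functions. \emph{Automatica}, 182, 112517.

M. Sperl, L. Saluzzi, D. Kalise, and L. Gr\"une (2025b). Separable approximations of optimal value functions and their representation by neural networks. arXiv:2502.08559.

M. Telgarsky (2016). Benefits of depth in neural networks. In \emph{Proc. COLT}.

Y. Zhao, T. Zhao, and T. Gan (2026). Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890.

\endgroup
\end{document}
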